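# CONSTRAINED MONTE CARLO AND LOCALLY MINIMAX CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate one component of $E\mathbf X$ from $N$ iid replicates, when $\mathbf X$ takes values in a known subset of $\mathbb R^d$ and $E\mathbf X$ lies in a known convex set. For each confidence level $1-\delta\ge 3/4$ we construct a control variates estimator. At every distribution and every $N$, its error is within an absolute constant of the minimax error over the neighborhood of that distribution of squared Hellinger radius $(d+\log(1/\delta))/N$. For small enough $\delta$, the constant becomes $1+\epsilon$ if the radius is enlarged by a factor depending only on $\epsilon$. The dependence of the radius on $d$ cannot be improved. Nonparametric maximum likelihood can miss this benchmark by a factor of order $\sqrt d$.

## 1 INTRODUCTION

Suppose that $\alpha=EX_1$ is to be computed by simulating a random vector $\mathbf X=(X_1,\dots,X_d)$, and that analysis has shown that $E\mathbf X\in B$. The set $B$ may record known means, moment bounds or tail bounds. Szechtman and Glynn (2001) posed this constrained Monte Carlo problem and proposed nonparametric maximum likelihood. They proved that, for a single equality constraint, their estimator agrees asymptotically with the method of control variates. They also observed that inequality constraints can matter at large sample sizes, although a slack constraint disappears in the limit. This leaves the basic question open: with a given budget, how much accuracy is the constraint worth, and what procedure delivers it?

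We answer this question for iid sampling, convex $B$, and a known set of possible values of $\mathbf X$. The benchmark is the best accuracy that could be guaranteed if the distribution of $\mathbf X$ were revealed in advance, up to a small Hellinger distance. Section 2 defines it and bounds it from below. Section 3 constructs one estimator that matches it at every distribution. The match is within an absolute constant for failure probabilities $\delta\le1/4$, and within $1+\epsilon$ for small $\delta$ and a proportionally larger neighborhood. No constant depends on $d$, $B$, the distribution or the sample size, and no moments beyond the first are assumed. Section 4 shows that the neighborhood cannot be made essentially smaller, and that nonparametric maximum likelihood has no such guarantee.

Earlier work falls into three groups. The first concerns equality constraints. Its asymptotic theory appears in Qin and Lawless (1994) and Glasserman and Yu (2005). Portier and Segers (2019) and Leluc, Portier, and Segers (2021) treat many controls under leverage conditions.

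The second concerns the worst case over a convex class, which is governed by a two-point modulus (Donoho and Liu 1991; Polyanskiy and Wu 2019). Juditsky and Nemirovski (2009) attain the minimax error, for finite sample spaces among other models, within a factor that tends to 2 as $\delta\to0$. Van Parys and Zwart (2026) obtain exact error exponents for symmetric moment classes. These procedures are tuned to the hardest distributions in the class. They are not designed to find the variance reduction available at the distribution actually being simulated.

The third seeks finite-sample forms of the local asymptotic minimax theory of Hájek (1972). Results exist for particular models, including convex regression (Cai and Low 2015), the unconstrained scalar mean (Dang et al. 2023) and location families (Compton and Valiant 2025). We know of no such result for general convex moment constraints.

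Our duality argument follows the second group. The learning step uses the mixture of Cover (1991), the shrinking argument of Blum and Kalai (1999), the partial Bayes factor (O'Hagan 1995) and suffix averaging (Rakhlin, Shamir, and Sridharan 2012). Related bounds free of $\log N$ appear in Puchkin and Zhivotovskiy (2023) and Ming et al. (2026). Our estimator depends on $\delta$, and its numerical constants have not been optimized. We count replicates only, and do not analyze the cost of the convex optimization and integration that it requires.

## 2 LOCAL ACCURACY IN CONSTRAINED MONTE CARLO

Let $S\subseteq\mathbb R^d$ be a known Borel set containing all possible values of $\mathbf X$, and let $B\subseteq\mathbb R^d$ be convex. Let $\mathcal P$ be the set, assumed non-empty, of probabilities $Q$ on $S$ with a finite mean $\mu(Q)\in B$. Write $\alpha(Q)=\mu_1(Q)$ and $Qf=\int f\,dQ$. Throughout, $0<\delta\le1/4$ and $t=\log(1/\delta)$.

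The means of probabilities on $S$ form the convex hull $\operatorname{co}S$, so we may take $B\subseteq\operatorname{co}S$. If $B$ misses the relative interior $\operatorname{ri}\operatorname{co}S$, then it lies in a non-trivial supporting hyperplane. That hyperplane carries every $Q\in\mathcal P$, and we intersect $S$ with it. After at most $d$ such steps, which leave $\mathcal P$ unchanged, $\operatorname{ri}B\subseteq\operatorname{ri}\operatorname{co}S$ (Rockafellar 1970, Theorem 11.6 and Corollary 6.5.2). Fix $P_0\in\mathcal P$ with mean in $\operatorname{ri}B$.

For finite measures with densities $q,q'$ and $0<\beta<1$, put $A_\beta(Q,Q')=\int q^{1-\beta}(q')^{\beta}$. This is jointly concave in $(Q,Q')$. For probabilities, the squared Hellinger distance and the Chernoff information are
$$H^2=1-A_{1/2},\qquad I=\sup_{0<\beta<1}(-\log A_\beta).$$
Both are jointly convex, $H$ is a metric, and $H^2\le I$. Also, $-\log A_\beta$ is non-negative and concave in $\beta$.

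For $P\in\mathcal P$, let $\mathcal P(P,r)=\{Q\in\mathcal P:H^2(P,Q)\le r\}$. Our benchmark is
$$R_N(P,r)=\inf\Big\{\Delta:\ \text{some }T\text{ has }Q^N\big(|T-\alpha(Q)|>\Delta\big)\le\delta\text{ for all }Q\in\mathcal P(P,r)\Big\}.$$
Here $T$ is any randomized estimator based on $N$ replicates, and it may depend on $P$ and $r$. For $r\ge1$, $R_N$ is the ordinary minimax error.

We shall compare $R_N$ with a modulus having two scales:
$$\omega(P,r,s)=\sup\{\alpha(Q')-\alpha(Q):\ Q\in\mathcal P(P,r),\ Q'\in\mathcal P,\ I(Q,Q')\le s\}.$$
The scale $r$ says how well the distribution is located, and $s$ says which pairs are hard to distinguish. Mixing $(Q,Q')$ with $(P,P)$ shows that
$$\omega(P,Kr,Ks)\le K\,\omega(P,r,s),\qquad K\ge1. \tag{1}$$

**Example 1** Write $\mathbf X=(X_1,Y)$ and fix any coefficient vector $\theta$. Suppose that $X_1-\theta^TY$ has standard deviation $\sigma$ under $P$ and a range of length at most $L$ on $S$. Suppose also that $B$ confines $\theta^TEY$ to an interval of length $D$. Let $C$ be $X_1-\theta^TY$, centered under $P$. Then
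$$Q'C-QC=\int C(\sqrt{q'}-\sqrt q)^2+2\int C\sqrt q\,(\sqrt{q'}-\sqrt q),$$
and $\|C\sqrt q\|_2\le\sigma+L\sqrt{2r}$ for $Q\in\mathcal P(P,r)$. Therefore
$$\tfrac12\omega(P,r,s)\le \tfrac12D+\sigma\sqrt{2s}+L(2\sqrt{rs}+s). \tag{2}$$
Equality constraints give $D=0$, and approximately known means give $D>0$.

**Example 2** Suppose that we know $EX^2\le v$, say from a Lyapunov function for a stationary distribution that can be sampled exactly. Take $\mathbf X=(X,X^2)$. The Cauchy-Schwarz inequality gives $\frac12\omega(P,r,s)\le\sqrt{2vs}$. With $s$ near $t/N$, this is the deviation bound of Catoni (2012).

The next result adapts the tilting argument of Shannon, Gallager, and Berlekamp (1967).

**Proposition 1.** Let $0<\zeta<1/2$ and $x>0$ satisfy
$$x+\big(2+\tfrac12\log(1/\zeta)\big)\sqrt x<t-\log2 .$$
If $r\ge x/N$, then $R_N(P,4r)\ge(\frac12-\zeta)\,\omega(P,r,x/N)$.

**Proof.** Take a pair allowed in $\omega(P,r,x/N)$ with $\alpha(Q')>\alpha(Q)$. By the triangle inequality, both members lie in $\mathcal P(P,4r)$. So do
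$$Q_0=(1-\zeta)Q+\zeta Q',\qquad Q_1=\zeta Q+(1-\zeta)Q'.$$
By convexity, $I:=I(Q_0,Q_1)\le x/N$. Moreover, $\Lambda=\log(dQ_1/dQ_0)$ satisfies $|\Lambda|\le L:=\log(1/\zeta)$.

Let $\beta\in(0,1)$ attain $I$, and set $d\tilde Q=e^{I+\beta\Lambda}dQ_0$. This is a probability, $\tilde Q\Lambda=0$, and
$$e^I=\tilde Qe^{-\beta\Lambda}=\tilde Qe^{(1-\beta)\Lambda}.$$
One of $\beta$ and $1-\beta$ is at least $1/2$, so $e^I\ge\tilde Qe^{\pm\Lambda/2}$ for one choice of sign. Since $e^z\ge1+z+z^2/(2+|z|)$, we get $\tilde Q\Lambda^2\le(8+2L)(e^I-1)$. Use this when $I\le1$, and $\tilde Q\Lambda^2\le L^2$ otherwise. In both cases $\tilde Q\Lambda^2\le(L+4)^2I$.

Put $\Sigma=\sum_{i\le N}\Lambda(\mathbf X_i)$. The two error probabilities of any test between $Q_0^N$ and $Q_1^N$ sum to at least
$$e^{-NI}\,\tilde Q^N e^{-\beta\Sigma^+-(1-\beta)\Sigma^-}\ \ge\ e^{-NI-\tilde Q^N|\Sigma|/2}\ \ge\ e^{-x-(2+L/2)\sqrt x}\ >\ 2\delta .$$
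The first inequality uses Jensen's inequality and $\tilde Q^N\Sigma=0$. An estimator with accuracy better than half of $\alpha(Q_1)-\alpha(Q_0)=(1-2\zeta)(\alpha(Q')-\alpha(Q))$ would give a test with error sum at most $2\delta$. ■

By (1), $\omega$ is either finite for all $P\in\mathcal P$ and $0<r,s<\infty$, or infinite for all of them. In the second case $R_N$ is always infinite, and Theorem 2 below is trivial. We therefore assume in Section 3 that $\omega$ is finite.

## 3 A CONTROL VARIATES APPROACH TO CONSTRAINED MONTE CARLO

We split the budget as $N=2m+n$, with $m\ge0$ and $n\ge1$. Two pilot runs of size $m$ select a control, and a production run of size $n$ applies it. Put $\rho=(\delta/4)^{1/n}$. For the moment fix $\beta\in(0,1)$, and define
$$\Omega_\beta(P,r)=\sup\{\alpha(Q')-\alpha(Q):\ Q\in\mathcal P(P,r),\ Q'\in\mathcal P,\ A_\beta(Q,Q')\ge\rho\}.$$
The number $\Omega_\beta:=\Omega_\beta(P,1)$ does not depend on $P$. It is finite, because concavity in $\beta$ gives $I\le-\log A_\beta/\min(\beta,1-\beta)$.

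A control is described by $\xi=(f,g,\gamma,\lambda)$, where $f,g$ are affine functions on the affine hull of $S$ and $\gamma,\lambda\ge0$. Thus $\xi$ has at most $k=2d+4$ coordinates. Set
$$W_\xi(x)=\inf_{y\ge0}\{f(x)+g(x)y-\gamma y^\beta\},$$
$$b=\sup_{\mu\in B}\{g(\mu)+\lambda\mu_1\},\qquad b'=\sup_{\mu\in B}\{f(\mu)-\lambda\mu_1\},\qquad c_a(\xi)=b+b'-\gamma\rho-\lambda a .$$
In $\xi$, the function $W_\xi(x)$ is concave, $c_a$ is convex, and both are positively homogeneous.

Call $\xi$ *admissible* if $b,b'<\infty$ and $W_\xi\ge0$ on $S$. This forces $f,g\ge0$ on $S$. For $a\ge0$, let
$$\Xi_a=\{\xi\text{ admissible}:c_a(\xi)\le1\}.$$
These sets are convex and increase with $a$. Each contains $(1,0,0,0)$, for which $W_\xi\equiv1$.

Let $\xi$ be admissible and $Q,Q'\in\mathcal P$. Choosing $y=q'/q$ in $W_\xi$ gives
$$\begin{aligned}0\le QW_\xi&\le Qf+Q'g-\gamma A_\beta(Q,Q')\\&\le c_a(\xi)-\lambda\big(\alpha(Q')-\alpha(Q)-a\big)-\gamma\big(A_\beta(Q,Q')-\rho\big).\end{aligned}\tag{3}$$

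If $\lambda>0$, then $(b-g(x))/\lambda$ equals $x_1$ plus an affine function that is non-negative on $B$. It is thus a controlled observation whose bias has known sign. We average these observations geometrically:
$$U_\xi=\frac1\lambda\Big(b-\rho\prod_{i=1}^ng(\mathbf X_i)^{1/n}\Big).$$

**Proposition 2.** Let $P\in\mathcal P$, and let $\xi$ be admissible with $\lambda>0$ and $c_a(\xi)\le PW_\xi$. Then $\alpha(P)\le U_\xi\le\alpha(P)+a$ with probability at least $1-\delta/2$.

**Proof.** Write $\Gamma=\rho\prod_ig(\mathbf X_i)^{1/n}$. By Markov's inequality, $\Gamma\le Pg\le b-\lambda\alpha(P)$ except with probability at most $\rho^n=\delta/4$. This gives the first inequality.

Put $\nu=\beta/(1-\beta)$, $v=Pg^{-\nu}$ and $z=\rho^{1/\beta}v^{-1/\nu}$, with $z=0$ if $v=\infty$. Markov's inequality for $\prod_ig(\mathbf X_i)^{-\nu}$ shows that $\Gamma\ge z$ except with probability at most $\delta/4$. We claim that
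$$PW_\xi\le Pf-\gamma\rho+z .$$
If $v<\infty$, choose $y=(\rho/v)^{1/\beta}g^{-1/(1-\beta)}$ in $W_\xi$. If $v=\infty$, then $\gamma=0$, since otherwise $W_\xi\ge0$ would make the integrable function $f$ dominate a positive multiple of $g^{-\nu}$. In that case choose $y=0$.

Combining the claim with $Pf\le b'+\lambda\alpha(P)$ and $c_a(\xi)\le PW_\xi$ yields $b-z\le\lambda(\alpha(P)+a)$. ■

We next show that suitable controls exist.

**Proposition 3.**

(i) There is an admissible $\xi$ with $\lambda=1$ and $c_{\Omega_\beta}(\xi)\le0$.

(ii) If $0\le a<\Omega_\beta$, then $\Xi_a$ is bounded.

(iii) If $P\in\mathcal P$, $r>0$ and $\Omega_\beta(P,r)\le a<\Omega_\beta$, then $r<1$ and some $\xi\in\Xi_a$ satisfies $P(1/W_\xi)\le(1-r)^2$.

**Proof.** For (ii), take a pair in $\mathcal P$ with $\alpha(Q')-\alpha(Q)>a$ and $A_\beta(Q,Q')\ge\rho$. Mix it slightly with $(P_0,P_0)$. Both inequalities are now strict, and both means lie in $\operatorname{ri}\operatorname{co}S$. On $\Xi_a$, (3) bounds first $\lambda$ and $\gamma$, and then $f(\mu(Q))$ and $g(\mu(Q'))$. Non-negative affine functions on $\operatorname{co}S$ that are bounded at a relative interior point form a bounded set.

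For the other parts, fix $r\in(0,1]$. Let $\mathcal A$ be the convex set of vectors
$$\Big(Q(S),\int x\,dQ,\ Q'(S),\int x\,dQ',\ z,\ z'\Big),\qquad z\le A_{1/2}(P,Q),\quad z'\le A_\beta(Q,Q'),$$
where $Q,Q'$ range over finite measures on $S$ with finite first moments. Let
$$\mathcal B=\{(1,\mu,1,\mu',1-r,\rho):\mu,\mu'\in B\}.$$
Then $a_0:=\Omega_\beta(P,r)$ is the supremum over $\mathcal A\cap\mathcal B$ of the linear function $\phi=\mu_1'-\mu_1$.

The relative interiors of $\mathcal A$ and $\mathcal B$ meet. To see this, take $Q=Q'=(1-\epsilon)P+\epsilon P_0$ with $\epsilon$ small. The mean lies in $\operatorname{ri}B\subseteq\operatorname{ri}\operatorname{co}S$, and the two affinities strictly exceed $1-r$ and $\rho$. In this situation, Corollary 16.4.1 of Rockafellar (1970) provides a linear $\psi$ such that
$$a_0=\sup_{\mathcal A}\psi+\sup_{\mathcal B}(\phi-\psi).$$
Write $\psi=-Qf-Q'g+2\tau z+\gamma z'$ and $\sigma=\sup_{\mathcal A}\psi\in[0,\infty)$. Since $\mathcal A$ is unbounded below in $z$ and $z'$, we have $\tau,\gamma\ge0$. For $\xi=(f,g,\gamma,1)$, the last display says that $b,b'<\infty$ and
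$$\theta:=c_{a_0}(\xi)=2\tau(1-r)-\sigma .$$
Take $Q$ and $Q'$ to be point masses at $x$ of sizes $q$ and $qy$, and let $q\to\infty$. This shows that $W_\xi(x)\ge0$, so $\xi$ is admissible. With $r=1$ we obtain (i).

In the setting of (iii), $r<1$ because $\Omega_\beta(P,r)<\Omega_\beta$. Also $\theta>0$, since otherwise (3) would give $\Omega_\beta\le a_0$. Hence $\tau>0$. Taking $dQ=q\,dP$ and $dQ'=qy\,dP$, with bounded measurable $q,y\ge0$, gives
$$P\big[2\tau\sqrt q-q(f+gy-\gamma y^\beta)\big]\le\sigma .$$
Let $y(x)$ minimize $f+gy-\gamma y^\beta$ among the first $j$ non-negative rationals. Call the minimum $W_j(x)$, and put $q=\tau^2/(W_j+1/j)^2$. Then $\tau^2P[1/(W_j+1/j)]\le\sigma$, and monotone convergence gives $\tau^2P(1/W_\xi)\le\sigma$. Finally, $\xi/\theta\in\Xi_{a_0}\subseteq\Xi_a$, and
$$P(1/W_{\xi/\theta})\le\frac{\theta\sigma}{\tau^2}\le\frac{(\theta+\sigma)^2}{4\tau^2}=(1-r)^2 .\qquad■$$

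The control in (iii) depends on $P$, so a substitute must be learned. For this we use the following deterministic inequality.

**Proposition 4.** Let $\Xi$ be a bounded convex set of dimension at most $k$, with Lebesgue measure on its affine hull. Let $V_1,\dots,V_m$ be bounded non-negative concave functions on $\Xi$, none identically zero. For $J\subseteq\{1,\dots,m\}$ put
$$Z_J=\int_\Xi\prod_{i\in J}V_i(\xi)\,d\xi,\qquad F=Z_{\{1,\dots,m\}}/Z_{J^c}.$$
If $E_J$ denotes the average over all $2^m$ subsets $J$, then for every $\xi^*\in\Xi$,
$$E_J\Big[F^{-1}\prod_{i\in J}V_i(\xi^*)\Big]\le2^k. \tag{4}$$

**Proof.** Each $V_i$ is positive on $\operatorname{ri}\Xi$, so every $Z_J$ is positive. Multiplied by $Z_{\{1,\dots,m\}}$, the left side of (4) equals
$$\int_\Xi\prod_{i=1}^m\frac{V_i(\xi^*)+V_i(\xi)}2\,d\xi\ \le\ \int_\Xi\prod_{i=1}^mV_i\Big(\frac{\xi^*+\xi}2\Big)d\xi\ \le\ 2^kZ_{\{1,\dots,m\}} .\qquad■$$

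We can now define the estimator. Put $\kappa=10(d+t)$ and $M=\lceil2t\rceil+5$. Each step uses fresh replicates.

*Step 1 (width).* From the first pilot run, compute for each $\beta\in\{1/M,\dots,(M-1)/M\}$
$$G(\xi)=\prod_{i=1}^m\frac{2W_\xi(\mathbf X_i)}{1+W_\xi(\mathbf X_i)},\qquad \hat a_\beta=\min\Big(\Omega_\beta,\ \inf\big\{a\ge0:\sup_{\Xi_a}G\ge e^{8\kappa}\big\}\Big).$$
Let $\hat a$ be the smallest of the $\hat a_\beta$, and fix a $\beta$ that attains it.

*Step 2 (control).* If $\hat a=\Omega_\beta$, take $\hat\xi$ from Proposition 3(i). Otherwise, choose a uniformly random subset $J=\{i_1<\dots<i_j\}$ of the indices of the second pilot run. For $l\le j$, let $\xi_l$ be the mean of the probability density on $\Xi_{\hat a}$ proportional to
$$\prod_{i\in J^c\cup\{i_1,\dots,i_{l-1}\}}W_\xi(\mathbf X_i).$$
Set $\hat\xi=(\xi_1+\dots+\xi_j)/j$.

*Step 3 (estimate).* From the production run, return $\hat\alpha=U_{\hat\xi}-\hat a/2$. If $J$ is empty or $\hat\xi$ has $\lambda=0$, return 0.

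The function $G$ is log-concave, so its suprema can be taken over countable sets, and measurability causes no difficulty.

**Theorem 1.** For every $P\in\mathcal P$, with probability at least $1-\delta$,
$$|\hat\alpha-\alpha(P)|\ \le\ \frac{\hat a}2\ \le\ \frac12\,\omega\Big(P,\ \frac{180(d+t)}m,\ \frac{t+3}n\Big).$$
The radius is read as $\infty$ when $m=0$.

**Proof.** Put $u=2t+2$, $r_1=2\kappa/m$ and $r_2=18\kappa/m$. Since $t\ge\log4$, we have
$$\kappa\ge k+3u,\qquad (M+1)e^{-u}\le\delta/2 .$$
If $m=0$, then $\hat a_\beta=\Omega_\beta$ for every $\beta$, and (5) and (6) below hold surely. So assume $m\ge1$ in proving them.

We first show that, for each $\beta$,
$$\Pr\{\hat a_\beta>\Omega_\beta(P,r_2)\}\le e^{-u}. \tag{5}$$
This is trivial if $\Omega_\beta(P,r_2)=\Omega_\beta$. Otherwise take $\xi$ from Proposition 3(iii), with $a=\Omega_\beta(P,r_2)$. Then
$$E[1/G(\xi)]\le\Big(\frac{1+(1-r_2)^2}2\Big)^m\le e^{-mr_2/2}=e^{-9\kappa},$$
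and Markov's inequality gives (5).

We next show that, for each $\beta$,
$$\Pr\{\hat a_\beta<\Omega_\beta(P,r_1)\}\le e^{-u}. \tag{6}$$
Let $0\le a<\Omega_\beta(P,r_1)$. By (3), there is a $Q\in\mathcal P(P,r_1)$ with $QW_\xi\le1$ for all $\xi\in\Xi_a$. Let $p\ge0$ be such that $p^2$ is the $P$-density of the absolutely continuous part of $Q$.

Apply Proposition 4 on $\Xi_a$ to $V_i(\xi)=(1+p(\mathbf X_i)^2W_\xi(\mathbf X_i))/2$. Since $EV_i(\xi)\le1$, conditioning on $J$ and on the replicates outside $J$ gives $EF\le1$. By Jensen's inequality and (4), every $\xi\in\Xi_a$ satisfies
$$\prod_{i=1}^mV_i(\xi)^{1/2}=\exp\Big(E_J\log\prod_{i\in J}V_i(\xi)\Big)\le E_J\Big[F^{-1}\prod_{i\in J}V_i(\xi)\Big]\,E_JF\le2^kE_JF .$$
The inequality $(1+W)(1+p^2W)\ge W(1+p)^2$ now yields
$$\sup_{\Xi_a}G^{1/2}\le2^k\,E_JF\cdot\prod_{i=1}^m\frac2{1+p(\mathbf X_i)} .$$
We have
$$\frac2{1+p}\le1+\frac{1-p}2+\frac{(1-p)^2}2,\qquad P(1-p)\le r_1,\qquad P\big[(1-p)^2\big]\le2r_1 .$$
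Hence each factor in the product has mean at most $1+3r_1/2$. By the Cauchy-Schwarz inequality, $E\sup_{\Xi_a}G^{1/4}\le e^{(k+3\kappa)/2}$, so
$$\Pr\Big\{\sup_{\Xi_a}G\ge e^{8\kappa}\Big\}\le e^{(k-\kappa)/2}\le e^{-u}.$$
These events increase with $a$. Letting $a\uparrow\Omega_\beta(P,r_1)$ proves (6).

We turn to Step 2. Condition on the first pilot run, and suppose that $\hat a\ge\Omega_\beta(P,r_1)$ for the selected $\beta$. We claim that $\hat\xi$ satisfies the hypotheses of Proposition 2 with $a=\hat a$, except with probability at most $e^{-u}$.

This is clear if $\hat a=\Omega_\beta$. Otherwise, Proposition 3(iii) supplies $\xi^*\in\Xi_{\hat a}$ with $P(1/W_{\xi^*})\le(1-r_1)^2$. Apply Proposition 4 on $\Xi_{\hat a}$, now with $V_i(\xi)=W_\xi(\mathbf X_i)$. Write $F$ as a telescoping product, adding one index of $J$ at a time. Concavity gives
$$F\le\prod_{l=1}^jW_{\xi_l}(\mathbf X_{i_l}).$$
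Put $\Pi=\prod_lPW_{\xi_l}\in(0,\infty)$. Given $J$, the replicate $\mathbf X_{i_l}$ is independent of all the replicates that determine $\xi_1,\dots,\xi_l$. Successive conditioning therefore gives $E(F/\Pi)\le1$. Now write
$$\frac1\Pi=\frac F\Pi\cdot\frac{\prod_{i\in J}W_{\xi^*}(\mathbf X_i)}F\cdot\prod_{i\in J}\frac1{W_{\xi^*}(\mathbf X_i)} .$$
The three factors have means at most $1$, $2^k$ and $e^{-mr_1/2}=e^{-\kappa}$. By Hölder's inequality,
$$E\,\Pi^{-1/3}\le e^{(k-\kappa)/3}\le e^{-u}.$$
So $\Pi>1$ except with probability at most $e^{-u}$. In that case $J$ is non-empty, and concavity gives
$$PW_{\hat\xi}\ge\frac1j\sum_lPW_{\xi_l}\ge\Pi^{1/j}>1\ge c_{\hat a}(\hat\xi).$$
By (3) with $Q=Q'=P$, this also forces $\lambda>0$. The claim follows.

Use (6) for all $M-1$ values of $\beta$, and (5) for one value that minimizes $\Omega_\beta(P,r_2)$. Together with the claim and Proposition 2, the total failure probability is at most $(M+1)e^{-u}+\delta/2\le\delta$. Outside this event,
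$$|\hat\alpha-\alpha(P)|\le\hat a/2,\qquad \hat a\le\min_\beta\Omega_\beta(P,r_2).$$

It remains to bound this minimum. Let $a$ be smaller than it. Let $\mathcal D$ be the convex set of pairs $Q\in\mathcal P(P,r_2)$, $Q'\in\mathcal P$ that are not mutually singular and have $\alpha(Q')-\alpha(Q)>a$. On $\mathcal D$, extend $-\log A_\beta$ continuously to $\beta\in[0,1]$. The function
$$\chi(\beta)=\inf_{\mathcal D}(-\log A_\beta)$$
is concave and non-negative, and it is at most $-\log\rho$ on the grid.

For $\beta\le1/2$, choose a grid point $\beta'\in[\beta,\beta+1/M]$. Concavity gives
$$\chi(\beta')\ge\frac{1-\beta'}{1-\beta}\chi(\beta)\ge\Big(1-\frac2M\Big)\chi(\beta).$$
The case $\beta\ge1/2$ is symmetric. Since $M-2\ge2\log(4/\delta)$,
$$\sup\chi\le\frac M{M-2}\cdot\frac{\log(4/\delta)}n<\frac{t+3}n .$$
The function $-\log A_\beta$ is convex in the pair, and concave and continuous in $\beta$ on a compact interval. The minimax theorem of Fan (1953) therefore gives $\inf_{\mathcal D}I=\sup\chi$. Thus $\omega(P,r_2,(t+3)/n)>a$, which completes the proof. ■

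Theorem 1 and (2) show that $\hat\alpha$ competes with all control coefficients at once. Under equality constraints, its error is at most
$$\sigma\sqrt{\frac{2(t+3)}n}\,\Big(1+O\Big(\frac L\sigma\sqrt{\frac{d+t}{\min(m,n)}}\Big)\Big)$$
for any coefficient whose residual has standard deviation $\sigma>0$ and range at most $L$. No leverage condition on the controls is involved.

We come to the main result.

**Theorem 2.** Let $S\subseteq\mathbb R^d$ be Borel, $B$ convex, $N\ge1$ and $0<\delta\le1/4$.

(a) There is an estimator $\hat\alpha$ such that, for every $P\in\mathcal P$ and $r>0$,
$$\Pr\Big\{|\hat\alpha-\alpha(P)|\le C\max\Big(1,\frac{d+t}{Nr}\Big)R_N(P,r)\Big\}\ge1-\delta,$$
where $C$ is an absolute constant.

(b) For each $\epsilon>0$ there are positive constants $C_\epsilon$ and $\delta_\epsilon$, depending only on $\epsilon$, with the following property. If $\delta\le\delta_\epsilon$, there is an estimator $\hat\alpha$ such that, for every $P\in\mathcal P$,
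$$\Pr\Big\{|\hat\alpha-\alpha(P)|\le(1+\epsilon)\,R_N\Big(P,\ C_\epsilon\frac{d+t}N\Big)\Big\}\ge1-\delta .$$

**Proof.** Let $0<\eta\le1/4$ and $m=\lfloor\eta N\rfloor$. Put
$$r_*=\frac{360(d+t)}{\eta N},\qquad s_*=\frac{t+3}{(1-2\eta)N}\le r_* .$$
Either $m\ge\eta N/2$, or $m=0$ and $r_*\ge1$. In both cases Theorem 1 bounds the error by $\frac12\omega(P,r_*,s_*)$ with probability at least $1-\delta$.

For (a), take $\eta=\zeta=1/4$ and $K=\max(4r_*/r,\ 40Ns_*/t)\ge1$. The hypothesis of Proposition 1 holds for every $x\le t/40$, and in particular for $x=Ns_*/K$. By (1),
$$\tfrac12\omega(P,r_*,s_*)\le\tfrac K2\,\omega(P,r_*/K,s_*/K)\le2K\,R_N(P,r).$$
The factor $2K$ has the stated form.

For (b), take $\zeta=\eta$ and $x=(1-\eta)t$. The hypothesis of Proposition 1 holds once $t$ exceeds a threshold depending only on $\eta$. Using (1) with $K=Ns_*/x$,
$$\tfrac12\omega(P,r_*,s_*)\le\frac{1+3/t}{(1-\eta)(1-2\eta)^2}\,R_N(P,4r_*).$$
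Choose $\eta$ small, and then $\delta_\epsilon$ small. ■

In general, the distribution of $\mathbf X$ cannot be estimated in Hellinger distance at all. Theorem 2 says that, for computing $\alpha$, being told it to within a squared distance of order $(d+t)/N$ is worth at most a constant factor. Since $R_N(P,r)\le R_N(P,1)$, part (b) also gives the minimax error over all of $\mathcal P$ within the factor $1+\epsilon$.

## 4 TWO EXAMPLES

The first example shows that the factor $d/(Nr)$ in Theorem 2(a) has the right order. It uses priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999).

**Theorem 3.** Let $N\ge d\ge3$, $\ell=\lfloor(d-1)/2\rfloor$ and $\Delta=1/(20N)$. There are a finite set $S$ and a polytope $B$ in $\mathbb R^d$ with the following property. For every estimator $T$, some $P\in\mathcal P$ satisfies
$$\Pr\{|T-\alpha(P)|\ge\Delta\}>\frac13,\qquad\text{while}\qquad R_N(P,r)\le2560\,\frac{Nr}\ell\,\Delta\quad\text{for all }r>0 .$$

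**Proof.** Let $\mathcal Z\subseteq\{-1,1\}^\ell$ be a maximal set whose pairwise Hamming distances are at least $\ell/4$. Hoeffding's inequality gives $|\mathcal Z|\ge e^{\ell/8}$. The number of multilinear monomials of degree at most $\ell/40$ is at most $(40e)^{\ell/40}<e^{\ell/8}$. Hence some non-zero signed measure on $\mathcal Z$ annihilates all of them.

The normalized positive and negative parts of this measure are probabilities $\pi_0,\pi_1$. They have disjoint supports and the same moments up to degree $\ell/40$. Put $\sigma_z=1$ on the support of $\pi_1$, and $\sigma_z=0$ elsewhere.

Let $\mathbf e_{j,\pm1}$, $j\le\ell$, be distinct coordinate vectors of $\mathbb R^{d-1}$. Take $S=\{0,1\}\times\{0,\mathbf e_{1,\pm1},\dots,\mathbf e_{\ell,\pm1}\}$ and $p=\ell/(160N)$. Under $P_z$, let $X_1$ be Bernoulli with mean $2\Delta\sigma_z$. Independently, let $Y=\mathbf e_{j,z_j}$ with probability $p/\ell$ for each $j$, and $Y=0$ otherwise. Let $B$ be the convex hull of the means $\mu(P_z)$, $z\in\mathcal Z$.

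Consider the event that every replicate has $X_1=0$ and at most $\ell/40$ replicates have $Y\ne0$. The probability of each sequence of $Y$-values in this event is a polynomial in $z$ of degree at most $\ell/40$. On this event, therefore, the $\pi_1$-mixture of the laws $P_z^N$ equals $(1-2\Delta)^N\ge0.9$ times the $\pi_0$-mixture. By Markov's inequality, the event has probability at least $3/4$ under the latter.

Any test between the two mixtures thus has error sum at least $0.675$. The values of $\alpha$ under them are $0$ and $2\Delta$, so the first assertion holds for some $P=P_z$.

Now let $Q\in\mathcal P(P_z,r)$, and write $\mu(Q)=\sum_{z'}w_{z'}\mu(P_{z'})$ as a convex combination. The event $\{Y=\mathbf e_{j,-z_j}\text{ for some }j\}$ is $P_z$-null, and its $Q$-probability is at least $(1-w_z)p/4$. Hence $r\ge(1-w_z)p/8$, and
$$|\alpha(Q)-\alpha(P_z)|\le2\Delta(1-w_z)\le16\Delta r/p .$$
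The constant estimator $\alpha(P_z)$ gives the second assertion. ■

The second example concerns the nonparametric maximum likelihood estimator $\alpha(N)$ of Szechtman and Glynn (2001). A Gaussian form of the effect was studied by Fernández, Rueda, and Salvador (1999).

Let $\ell=d-1$, and let $P$ be uniform on the set $S$ of the $2\ell$ points $\pm(1,\mathbf e_j)$. Impose the true constraints $EX_2\ge0,\dots,EX_d\ge0$. Let $N_j^\pm$ count the replicates at $\pm(1,\mathbf e_j)$.

Once every point has appeared, the likelihood is maximized by giving each pair its empirical mass. That mass is split empirically if $N_j^+\ge N_j^-$, and equally otherwise. Consequently, as $N\to\infty$,
$$\sqrt N\,\alpha(N)=\sum_{j=1}^\ell\frac{\max(N_j^+-N_j^-,0)}{\sqrt N}\ \Rightarrow\ \frac1{\sqrt\ell}\sum_{j=1}^\ell\max(Z_j,0),$$
where the $Z_j$ are independent standard normal variables. The limit has mean $\sqrt{\ell/(2\pi)}$ and variance at most $1/2$, although $\alpha(P)=0$.

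On the other hand, Hoeffding's inequality for the sample mean gives $R_N(P,r)\le\sqrt{2\log(2/\delta)/N}$ for every $r$. For fixed $\delta$, large $d$ and sufficiently large $N$, maximum likelihood therefore misses the benchmark by a factor at least of order $\sqrt d$. The control variates estimator of Theorem 2(a) stays within an absolute constant of it whenever $r\ge(d+t)/N$.
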